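# Quantum SDP Solvers and the Lovász Number: Near-linear Lower Bounds for Every Constant Approximation Factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove near-linear quantum lower bounds for approximating the Lovász number $\vartheta(G)$ of sparse graphs. For every $\delta>0$ and $F>1$ there is a degree bound $d$ such that, for infinitely many $n$, approximating $\vartheta$ within a factor $F$ on $n$-vertex graphs of maximum degree at most $d$ requires $\Omega(n^{1-\delta})$ quantum adjacency-list queries. A classical algorithm reads the whole graph with $dn$ queries. For degree at most $n^\delta$, the bound holds even for a factor $c_\delta\log n$, where $c_\delta>0$. The results apply to every quantum algorithm and require only a number as output. They transfer to the natural encodings of the Lovász semidefinite program (SDP) in both input models of Brandão, Kalev, Li, Lin, Svore and Wu.

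The same bounds hold for quantum communication, with prior entanglement, when the edges are divided between two parties. As an application, we obtain $\Omega(n^{1-\delta})$ communication and streaming bounds for estimating the Max-Cut SDP to a constant relative error that depends on $\delta$.

Our main technical contribution is a secret-sharing scheme with $L$ shares that fools bounded polynomials of degree $L^{1-\delta}$, although a sparse SDP of constant accuracy recovers the secret.

## 1 Introduction

**Motivation.** Brandão, Kalev, Li, Lin, Svore and Wu [1] gave two quantum solvers for trace-normalized SDPs with $m$ constraints of dimension $n$. For sparse constraints, the first takes time $\tilde O(\sqrt m+\sqrt n)\cdot\mathrm{poly}(1/\epsilon)$. For low-rank constraints supplied as quantum states, the second depends only polylogarithmically on $n$.

As those authors point out, combinatorial SDPs need $1/\epsilon$ to grow with $n$, which erases the gain. Classical algorithms avoid this loss by exploiting the structure of the particular SDP. They proposed doing the same quantumly, and asked which other SDPs suit their quantum input model.

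The Lovász SDP is a natural test of both questions. Its edge constraints have rank two and trace norm two, and the states that encode them are easy to prepare. We show that no solver, however specialized, saves a fixed power of $n$ on all bounded-degree graphs. This remains true when any constant approximation factor is acceptable.

**The Lovász SDP.** For a graph $G$ on $[n]$, the Lovász number [7] is
$$\vartheta(G)=\max\Big\{\sum_{u,v}X_{uv}\;:\;X\succeq0,\ \mathrm{Tr}X=1,\ X_{uv}=0\text{ for every edge }uv\Big\}.\tag{1.1}$$
It is at least the independence number $\alpha(G)$. An algorithm *approximates $\vartheta$ within a factor $F$* if its output lies in $[\vartheta(G)/F,\vartheta(G)]$ with probability at least $2/3$.

### 1.1 Query lower bounds with near-optimal dependence on $n$

**Oracle 1.1 (Adjacency lists).** For a graph of maximum degree at most $d$, the oracle maps $|u,l,z\rangle$ to $|u,l,z\oplus v\rangle$. Here $v$ is the $l$-th neighbor of $u$, or a blank symbol if there is none.

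**Theorem 1 (informal; see Corollary 13).** *Fix $\delta\in(0,1)$. For infinitely many $n$, each of the following tasks requires $\Omega(n^{1-\delta})$ queries to Oracle 1.1:*

1. *approximating $\vartheta$ within any given constant factor $F$, on graphs of degree at most a constant $d(F,\delta)$;*
2. *approximating $\vartheta$ within a factor $c_\delta\log n$, on graphs of degree at most $n^\delta$.*

Consequently, there are no constants $c>0$ and $F$, and no function $f$, such that $f(d)\,n^{1-c}$ quantum queries give a factor-$F$ approximation for all $d$.

In our hard instances, either $\alpha(G)\ge M$ or $\vartheta(G)<M/F$, for a known $M$. The theorem therefore covers every graph parameter between $\alpha$ and $\vartheta$. These include Schrijver's strengthening and the levels of the Lasserre hierarchy for independent set.

*Remark 1.1.* The degree must grow with $F$, since $n/(d+1)\le\vartheta(G)\le n$. Our degree bound also grows as $\delta\to0$. We do not exclude an exponent below $1$ for each fixed pair $(F,d)$.

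### 1.2 Lower bounds with quantum inputs

**The two input models.** Index the edge constraints of (1.1) by triples $(u,l,\pm)$. Their matrices are $\pm(|u\rangle\langle v|+|v\rangle\langle u|)$, where $v$ is the $l$-th neighbor of $u$, and are zero if there is no such neighbor. Each nonzero matrix is a difference of the projectors onto $(|u\rangle\pm|v\rangle)/\sqrt2$.

To return an entry, return a trace, or prepare these states, it suffices to compute $v$ and later uncompute it. The objective and right-hand sides do not depend on $G$. So Theorem 1 holds for this encoding in both the plain model and the quantum input model of [1].

**Stronger access.** One might hope that other oracles, or preprocessing, would help. A communication bound addresses many such models at once. Alice and Bob each hold a set of edges on a common vertex set, and $G$ is the union.

**Theorem 2 (informal; see Corollary 13).** *For infinitely many $n$, both tasks in Theorem 1 require $\Omega(n^{1-\delta})$ qubits of communication, even with prior entanglement.*

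Thus any oracle that the parties can implement by exchanging $S$ qubits must be called $\Omega(n^{1-\delta}/S)$ times. Each party may preprocess its edges arbitrarily.

### 1.3 Related works on SDP solvers and lower bounds

Van Apeldoorn and Gilyén [2] improved both solvers of [1]. Brandão, Dalzell, Gilyén and Vasconcelos [4] gave a classical sparse solver that, at constant normalized accuracy, leaves only a quadratic quantum advantage in $m$ and $n$. Van Apeldoorn, Gilyén, Gribling and de Wolf [3] proved lower bounds at high normalized accuracy, and limitations of solvers that produce sparse dual solutions. These do not constrain an arbitrary constant-factor algorithm for a particular graph SDP. Specialized quantum algorithms for cut problems appear in [5, 6]. The lower bound in [6] concerns writing down a sparsifier.

In bounded-degree graphs, linear query lower bounds are known for combinatorial problems such as testing 3-colorability, both classically [10, 11] and quantumly [12]. They come from random linear equations over finite groups, which basic SDP relaxations cannot refute. They therefore do not show that an SDP value is hard to estimate.

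For bipartiteness and expansion testing, $\tilde O(n^{1/3})$ quantum queries suffice [8], and this is nearly optimal [9]. Classical lower bounds for improving on linear programming relaxations appear in [25] for queries and in [13] for streaming. We know of no earlier bound with exponent approaching $1$ for constant-factor approximation of $\vartheta$ in bounded-degree graphs.

### 1.4 Techniques

We need a hidden bit that an SDP can recover but a low-degree bounded polynomial cannot. We use the correspondence between approximate degree and secret sharing of Bogdanov, Ishai, Viola and Williamson [15].

**Secret sharing on an expander of large girth.** Random signs are placed on the vertices of a Ramanujan graph, and the shares are noisy products of neighboring signs. Each check contains exactly one wrong product. The signs therefore satisfy exact linear equations over the reals, whose solution is robustly unique up to scale.

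Large girth lets us change one secret while changing each share with polynomially small probability. An argument of Anshu, Ben-David and Kundu [16], developed for fractional block sensitivity, converts this coupling into secrecy against bounded polynomials.

**Raising the exponent.** One block has only a small secrecy exponent. We feed the shares of each layer of blocks, in a suitably permuted order, into the next layer as secrets. Traced backwards through the layers, a monomial exposes polynomially fewer blocks at every step. Constantly many layers give exponent $1-\delta$.

Bun and Thaler [14] used repeated amplification to reach this exponent for $\mathrm{AC}^0$. Our construction must in addition be decodable by a sparse SDP of constant accuracy.

**From a small gap to any factor.** We combine the graph of Feige, Goldwasser, Lovász, Safra and Szegedy [17] with expander walks, as in the derandomized products of Alon, Feige, Wigderson and Zuckerman [18]. We show directly that this amplifies the gap for *vector* solutions. The communication bound then follows by Sherstov's pattern matrix method [19].

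### 1.5 Application: Memory needed for the Max-Cut SDP

An obstacle identified in [1] is that specialized classical solvers store intermediate data of size $\Omega(n)$. For the Goemans–Williamson relaxation [24], we show that nearly this much quantum memory is necessary when the input is read in few passes.

**Theorem 3 (informal; see Theorem 14).** *For every $\delta\in(0,1)$ there is $\epsilon>0$ such that the following holds for infinitely many $n$. On graphs of degree at most an absolute constant, a $p$-pass algorithm with $S$ qubits of memory that approximates the Max-Cut SDP within a factor $1+\epsilon$ has $pS=\Omega(n^{1-\delta})$.*

### 1.6 Open questions

- Does approximating $\vartheta$ on dense graphs require $n^{2-o(1)}$ quantum adjacency-matrix queries?
- Our approximation factor is logarithmic in the degree. Can it be made polynomial while keeping the exponent $1-\delta$?
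- What is the exact exponent for a fixed degree and a fixed factor?

**Organization of the appendices.** Appendix A treats low-degree tests. Appendices B and C construct the secret-sharing scheme, and Appendix D decodes it with vector equations. Appendix E builds the graphs, Appendix F proves the lower bounds, and Appendix G treats Max-Cut.

## A Low-degree tests

For signed measures on a Boolean cube, write $\nu\equiv_q\nu'$ if they integrate every polynomial of degree at most $q$ to the same value. Equivalently, they have the same marginal on every set of at most $q$ coordinates. Define
$$\|\nu\|_{(q)}=\max\Big\{\sum_x\nu(x)f(x):\ \deg f\le q,\ |f|\le1\text{ on the cube}\Big\}.$$
Linear programming duality gives
$$\|\nu\|_{(q)}=\min\{\|\nu'\|_1:\nu'\equiv_q\nu\}.\tag{A.1}$$
The relation $\equiv_q$ is preserved by tensor products, as one checks on monomials. Hence
$$\|\nu_1\otimes\cdots\otimes\nu_J\|_{(q)}\le\prod_{j=1}^J\|\nu_j\|_{(q)}.\tag{A.2}$$

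The next lemma is essentially from [16]. We prove the form that we need.

**Lemma 4.** *Let $f:\{\pm1\}^m\to[-1,1]$ have degree at most $q$, let $x\in\{\pm1\}^m$, and let $\gamma>0$. Suppose that $Y$ is uniform on a finite list of points, and that $\Pr[Y_i\ne x_i]\le\gamma$ for every $i$. Then $|\mathbb Ef(Y)-f(x)|\le5q^2\gamma$.*

*Proof.* Write the list as $y^1,\dots,y^S$. By repeating it, we may take $S$ arbitrarily large. Put $r=\lceil\frac\pi2\sqrt{\gamma S}\rceil$ and
$$g(u)=T_r\big(1-u(1-\cos(\pi/r))\big),$$
where $T_r$ is the Chebyshev polynomial. Then $g(0)=1$ and $g(1)=-1$. Since $1-\cos(\pi/r)\le\pi^2/(2r^2)$, we also have $|g|\le1$ on $[0,\gamma S]$.

Extend $f$ multilinearly, so that $|f|\le1$ on $[-1,1]^m$. For $u\in\{0,1\}^S$, let $H(u)$ be the value of $f$ at the point whose $i$-th coordinate is
$$x_i\,g\Big(\sum_{l:\,y^l_i\ne x_i}u_l\Big).$$
Then $|H|\le1$, $\deg H\le qr$, and $H(0)=f(x)$. At the $l$-th unit vector, $H$ equals $f(y^l)$.

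Let $\varphi(\lambda)$ be the mean of $H$ on independent Bernoulli$(\lambda)$ bits. This polynomial has degree at most $qr$ and is bounded by $1$ on $[0,1]$. Moreover, $\varphi'(0)=S(\mathbb Ef(Y)-f(x))$. Markov's inequality for polynomials gives $|\varphi'(0)|\le2q^2r^2$. Divide by $S$ and let $S\to\infty$ to obtain the bound $\frac{\pi^2}2q^2\gamma$. ∎

## B Secret sharing on an expander of large girth

### B.1 The base scheme

Fix the prime $D=101$. Lubotzky, Phillips and Sarnak [22] construct, for infinitely many $k$, a $(D+1)$-regular bipartite graph with $k$ vertices on each side and girth at least $\log_Dk$. The nontrivial singular values of its biadjacency matrix are at most $2\sqrt D$. From now on, $k$ is a sufficiently large member of this sequence.

Call the two sides *checks* and *sites*. Decompose the edges into $D+1$ perfect matchings. Label both sides by $[k]$ so that check $v$ is adjacent to the sites $\pi_0(v)=v,\pi_1(v),\dots,\pi_D(v)$, with each $\pi_a$ a permutation. The operator $(Ax)_v=\sum_{a=1}^Dx_{\pi_a(v)}$ satisfies
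$$\|Ax\|\le(2\sqrt D+1)\|x\|\qquad\text{for }x\perp\mathbf1.\tag{B.1}$$

Each check shares a site with at most $D(D+1)$ others. So we can greedily choose a set $I$ of $K=\lfloor k/(D+1)^2\rfloor$ checks, no two of which share a site.

A *pattern* is a vector $(w_0,\dots,w_D)\in\{\pm1\}^{D+1}$ with $w_0=1$ and exactly one entry $-1$.

**Algorithm 1: Base encoding of $s\in\{\pm1\}^I$.**

1. Choose $z\in\{\pm1\}^k$ uniformly.
2. For each $v\notin I$, choose a pattern $w_v$ uniformly and independently.
3. For $v\in I$, put the $-1$ of $w_v$ in position $1$ if $s_v=-1$, and in position $2$ otherwise. Thus $w_{v1}=s_v$.
4. Output the shares $b_{va}=z_vz_{\pi_a(v)}w_{va}$, for $v\in[k]$ and $a\in[D]$.

Let $B_s$ be the output distribution.

**Lemma 5.** *There is an absolute constant $\beta\in(0,1)$ such that the following holds with $q=\lfloor K^\beta\rfloor$. If $s$ and $s'$ differ in one position, then $\|B_s-B_{s'}\|_{(q)}\le K^{-\beta}$.*

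*Proof.* Let $v^*$ be that position. Let $h$ be the largest integer for which $4h+4$ is less than the girth. The ball of radius $2h+2$ around $v^*$ is a tree. Assign *level* $i$ to checks at distance $2i$ and to sites at distance $2i+1$.

Run Algorithm 1 on $s$ to obtain $(z,w,b)$. We construct patterns $w'$ and signs $\phi\in\{\pm1\}^k$. We then put $z'_u=\phi_uz_u$ and let $b'$ be the shares defined by $(z',w')$. The shares of check $v$ are unchanged whenever
$$\phi_{\pi_a(v)}\,w_{va}\,w'_{va}\quad\text{is the same for all }a\in\{0,\dots,D\}.\tag{B.2}$$
The construction has three steps.

1. Let $w'_{v^*}$ be the pattern prescribed by $s'$. Put $\phi_{\pi_a(v^*)}=w_{v^*a}w'_{v^*a}$ for all $a$.
2. Process the checks of levels $1,\dots,h$ in order. If $v\notin I$ and its parent site has $\phi=-1$, draw $w'_v$ afresh. Otherwise put $w'_v=w_v$. In either case, define $\phi$ on the children of $v$ by (B.2).
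3. Put $w'=w$ and $\phi=1$ everywhere else.

For $v\notin I$, the choice between $w_v$ and a fresh pattern depends only on earlier checks. So these $w'_v$ are independent and uniform. Also, $(\phi,w')$ is independent of $z$, so $z'$ is uniform and independent of $w'$. Hence $b'\sim B_{s'}$.

Now condition on $(z,w)$. A share can change only at a check of level $h+1$ whose parent has $\phi=-1$. In Step 2, a parent with $\phi=1$ has only children with $\phi=1$. The sign $-1$ must therefore pass through all $h$ checks on the path to that parent.

Consecutive checks on the path share a site, so at least $\lfloor h/2\rfloor$ of them lie outside $I$. At such a check, the sign passes from position $a$ to position $a'$ exactly when
$$w'_{va}w'_{va'}=w_{va}w_{va'}.$$
The left side takes each of its two values with probability at least $1/D$. Every share thus changes with conditional probability at most
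$$\gamma=(1-1/D)^{\lfloor h/2\rfloor}.$$

Since $h=\Omega(\log k)$, we have $\gamma\le K^{-4\beta}$ for an absolute $\beta\in(0,1)$. Apply Lemma 4 and average over $(z,w)$. This gives $\|B_s-B_{s'}\|_{(q)}\le5K^{-2\beta}\le K^{-\beta}$. ∎

### B.2 Reducing the error

Fix an integer $J\ge1$ and put $C=2JD(D+1)^2$. A *block* encodes $K$ secrets $s\in\{\pm1\}^I$ as follows. Choose $r^1,\dots,r^J\in\{\pm1\}^I$ uniformly, subject to their coordinatewise product being $s$. Run Algorithm 1 independently on each $r^j$. Finally, append constant shares until there are exactly $CK$ shares. Call the resulting distribution $P_s$.

**Lemma 6.** *For every $s$ there is a signed measure $\tilde P_s$ with $\|\tilde P_s-P_s\|_1\le K^{1-\beta J}$ and $\tilde P_s\equiv_qP_{\mathbf1}$.*

*Proof.* Ignore the constant shares. Suppose that $s$ and $s'$ differ only at $v$, with $s_v=1$. Let $r^{j,\pm}$ be $r^j$ with coordinate $v$ set to $\pm1$. Expanding the tensor product shows that
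$$P_s-P_{s'}=2^{1-J}\,\mathbb E\bigotimes_{j=1}^J\big(B_{r^{j,+}}-B_{r^{j,-}}\big),$$
where the expectation is over the other coordinates. Lemma 5 and (A.2) give $\|P_s-P_{s'}\|_{(q)}\le K^{-\beta J}$.

Changing one coordinate at a time yields $\|P_{\mathbf1}-P_s\|_{(q)}\le K^{1-\beta J}$ for every $s$. By (A.1), there is $\nu_s\equiv_qP_{\mathbf1}-P_s$ with $\|\nu_s\|_1\le K^{1-\beta J}$. Take $\tilde P_s=P_s+\nu_s$. ∎

## C Secrecy against near-linear degree

Fix $\delta\in(0,1)$ and set
$$\kappa=\lceil2/\delta\rceil,\qquad J=\lceil(\kappa+2)/\beta\rceil,\qquad T=\lceil3\kappa/\beta\rceil+1.$$
These numbers, and $C$, depend only on $\delta$. We take $K$ large in terms of $\delta$.

Put $N=K^\kappa$. There are $T$ layers, and layer $i$ has $N_i=C^{i-1}N$ blocks. The number of shares in layer $i$ equals the number of secrets in layer $i+1$. We identify them by the following bijection.

**Lemma 7.** *For each $i<T$ there is a bijection with this property. For every set $\mathcal A$ of at most $N/(4K)$ blocks in layer $i+1$, at most $|\mathcal A|/\sqrt q$ blocks of layer $i$ send more than $q$ shares into $\mathcal A$.*

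*Proof.* Choose the bijection uniformly. Fix $\mathcal A$ of size $a\ge1$, and a set of $b=\lfloor a/\sqrt q\rfloor+1$ blocks in layer $i$. The probability that at least $qb$ of their shares enter $\mathcal A$ is at most
$$\binom{bCK}{qb}\Big(\frac a{N_{i+1}}\Big)^{qb}\le\Big(\frac{eCK}q\cdot\frac1{4CK}\Big)^{qb}\le2^{-qb}.$$
There are at most $N_{i+1}^{a+b}\le N_{i+1}^{2b\sqrt q}$ choices of the two sets. Since $\log N_{i+1}=O(\log K)$ and $q=\lfloor K^\beta\rfloor$, the failure probability for this $a$ is at most $2^{-q/2}$. The sum over $a\le N$ is less than $1$. ∎

To encode $\sigma\in\{\pm1\}$, set all secrets of layer $1$ to $\sigma$. Encode the layers in order, with independent randomness in every block. The output $y$ consists of the
$$L=C^TK^{\kappa+1}$$
shares of layer $T$. Let $\mu_\sigma$ be its distribution.

**Proposition 8.** *There are signed measures $\tilde\mu_\pm$ with $\|\tilde\mu_\pm-\mu_\pm\|_1\le0.01$ that agree on all polynomials of degree at most $L^{1-\delta}$.*

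*Proof.* Define $\tilde\mu_\sigma$ by the same composition, with $\tilde P_s$ in place of $P_s$. Put $\eta=K^{1-\beta J}\le K^{-\kappa-1}$. Each modified block increases $\ell_1$ norms by a factor of at most $1+\eta$, and there are at most $C^TN$ blocks. Replacing them one at a time gives
$$\|\tilde\mu_\sigma-\mu_\sigma\|_1\le(1+\eta)^{C^TN}-1\le e^{C^T/K}-1\le0.01.$$

Consider a function that depends only on a set $S$ of shares in one layer, and integrate out that layer using $\tilde P$. A block containing at most $q$ elements of $S$ has a marginal on them that does not depend on its secrets. The result therefore depends only on the secrets of blocks containing more than $q$ elements of $S$.

Start with a monomial of degree at most $N/(4K)$. After integrating out layer $T$, it depends on the secrets of at most $N/(4K)$ blocks. By Lemma 7, each further layer divides this bound by $\sqrt q$. Since $q^{(T-1)/2}>N$, no block of layer $1$ remains. The integral of the monomial is thus independent of $\sigma$.

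Finally, $N/(4K)=K^{\kappa-1}/4\ge L^{1-\delta}$ for large $K$, because $(\kappa-1)/(\kappa+1)>1-\delta$. ∎

## D Decoding by vector equations

A *system* consists of variables, homogeneous linear *equations* with integer coefficients, and *links* of the form $x=\pm x'$. Given unit vectors for the variables, the *residual* of an equation or link is the difference of its two sides. The *cost* is the sum of the norms of the residuals. We write $\mathbf x$ for the vector assigned to $x$.

### D.1 Equating inner products

The gadget $\mathrm{EQ}(x_1,x_2;x_3,x_4)$ has two new variables $x_5,x_6$ and the equations
$$x_1+x_2+x_3-x_4=2x_5,\qquad x_1+x_2-x_3+x_4=2x_6.$$

**Lemma 9.** *Any signs with $x_1x_2=x_3x_4$ extend to a $\pm1$ solution of the gadget. If unit vectors have cost $\Gamma$ on the gadget, then for either $b\in\{\pm1\}$,*
$$\|\mathbf x_4-b\,\mathbf x_3\|^2\le\|\mathbf x_2-b\,\mathbf x_1\|^2+3\Gamma.$$

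*Proof.* For such signs, one of $x_1+x_2$ and $x_3-x_4$ is zero and the other is $\pm2$. This proves the first claim.

For vectors, put $U=\mathbf x_1+\mathbf x_2$ and $V=\mathbf x_3-\mathbf x_4$. Each $\|U\pm V\|^2$ differs from $4$ by at most six times the norm of the corresponding residual. Also,
$$\|U+V\|^2+\|U-V\|^2=8+4\langle\mathbf x_1,\mathbf x_2\rangle-4\langle\mathbf x_3,\mathbf x_4\rangle.$$
The two inner products therefore differ by at most $\frac32\Gamma$, which gives the inequality. ∎

### D.2 The decoding system

Alice holds $X\in\{\pm1\}^{L\times2}$, and Bob holds $(\iota,\omega)\in\{1,2\}^L\times\{\pm1\}^L$. Their inputs determine
$$y_l=\omega_lX_{l,\iota_l},\qquad l\in[L].\tag{D.1}$$

Call every secret and share in Appendix C a *wire*, counting identified ones once. Give each wire two variables $(e,e')$. The system $\Sigma$ has four parts.

1. **Base decoding.** Each copy of Algorithm 1 gets variables $Z_v$ and $Y_{va}$. Add $\mathrm{EQ}(e,e';Z_{\pi_a(v)},Y_{va})$, where $(e,e')$ belongs to the share $b_{va}$. For each check $v$, add
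$$(D-2)Z_v=\sum_{a=1}^DY_{va}.\tag{D.2}$$
2. **Products.** For secret $v$ of a block, take variables $W_0,\dots,W_J$, where $(W_0,W_J)$ is the pair of that wire. For each $j\in[J]$, add $\mathrm{EQ}(Z_v,Y_{v1};W_{j-1},W_j)$, using the $j$-th copy in the block.
3. **Final test.** Add the equation $e=e'$ for each secret of layer $1$.
4. **Inputs.** For output wire $l$, take new variables $h_1,h_2$. Add Alice's links $h_1=X_{l1}e$ and $h_2=X_{l2}e$, and Bob's link $e'=\omega_lh_{\iota_l}$.

Only the links depend on the inputs. There are $\Theta(L)$ variables and equations. Each variable occurs in at most $300$ equations and links. In each equation, the absolute values of the coefficients sum to at most $300$.

**Proposition 10.** *If $y\in\operatorname{supp}\mu_+$, then $\Sigma$ has a $\pm1$ solution. If $y\in\operatorname{supp}\mu_-$, then every assignment of unit vectors has cost at least $\epsilon_0L$, where $\epsilon_0>0$ depends only on $\delta$.*

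*Proof.* Fix a run of the encoder that produces $y$. It assigns a value to every wire, and data $(z,w,b)$ to every copy of Algorithm 1.

*Completeness.* For a wire of value $b$, put $(e,e')=(1,b)$. Put $Z_v=z_v$ and $Y_{va}=b_{va}z_{\pi_a(v)}=z_vw_{va}$. Equation (D.2) holds because $\sum_{a=1}^Dw_{va}=D-2$. In the $j$-th copy, $Z_vY_{v1}=r^j_v$ for $v\in I$, so take $W_j=r^1_v\cdots r^j_v$. Lemma 9 completes the gadgets. The final test holds since $\sigma=1$, and the links can be satisfied by (D.1).

*Soundness.* Let $\Gamma$ be the total cost. The *error* of a wire of value $b$ is $\|\mathbf e'-b\,\mathbf e\|^2$. Let $E_i$ be the total error of the secrets in layer $i$, and let $E_{T+1}$ be that of the output wires. The links give $E_{T+1}\le2\Gamma$.

Consider one copy of Algorithm 1. Let $E'$ be the total error of its shares and $\Gamma'$ the cost of its base decoding. Put
$$\xi_{va}=\mathbf Y_{va}-b_{va}\mathbf Z_{\pi_a(v)},\qquad\mathbf g_v=z_v\mathbf Z_v,$$
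and let $\rho_v$ be the residual of (D.2). Lemma 9 gives $\sum_{v,a}\|\xi_{va}\|^2\le E'+3\Gamma'$. Also $\sum_v\|\rho_v\|^2\le2D\Gamma'$, since $\|\rho_v\|\le2D$. Multiplying the definition of $\rho_v$ by $z_v$ yields
$$(D-2)\mathbf g_v-\sum_{a=1}^Dw_{va}\mathbf g_{\pi_a(v)}=z_v\Big(\rho_v+\sum_{a=1}^D\xi_{va}\Big).\tag{D.3}$$

The matrix on the left is $H=(D-2)\mathrm{Id}-A+2Q$, where row $v$ of $Q$ selects the site at which $w_v$ is $-1$. We have $H\mathbf1=0$. Each row of $Q$ contains one $1$ and each column at most $D$, so $\|Q\|\le\sqrt D$. By (B.1),
$$\|Hx\|\ge(D-3-4\sqrt D)\|x\|\ge\|x\|\qquad\text{for }x\perp\mathbf1.$$
Apply this to each coordinate of (D.3). If $\bar{\mathbf g}$ is the mean of the $\mathbf g_v$, then
$$\sum_v\|\mathbf g_v-\bar{\mathbf g}\|^2=O(E'+\Gamma').$$
Moreover,
$$\mathbf Y_{v1}-w_{v1}\mathbf Z_v=\xi_{v1}+z_vw_{v1}(\mathbf g_{\pi_1(v)}-\mathbf g_v).$$
Hence $\sum_v\|\mathbf Y_{v1}-w_{v1}\mathbf Z_v\|^2=O(E'+\Gamma')$.

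Lemma 9 transfers these bounds to the quantities $\|\mathbf W_j-r_v^j\mathbf W_{j-1}\|^2$. The triangle and Cauchy–Schwarz inequalities give
$$\|\mathbf W_J-s_v\mathbf W_0\|^2\le J\sum_{j=1}^J\|\mathbf W_j-r_v^j\mathbf W_{j-1}\|^2.$$
Summing over a layer, we obtain $E_i\le O(J)(E_{i+1}+\Gamma)$. Therefore $E_1\le C'\Gamma$, where $C'$ depends only on $\delta$.

When $\sigma=-1$, each of the $NK$ secrets of layer $1$ has error
$$\|\mathbf e'+\mathbf e\|^2\ge4-2\|\mathbf e'-\mathbf e\|.$$
The last norm is the residual norm of its final test. Thus $4NK\le(C'+2)\Gamma$. Since $L=C^TNK$, the claim follows. ∎

## E From vector equations to the Lovász number

The *constraints* of $\Sigma$ are its equations, together with one trivial constraint $r(x)$ for each variable $x$. The trivial constraint involves only $x$ and permits both values. There are $R=\Theta(L)$ constraints, and $R\ge L$.

A *local solution* is a pair $(r,a)$, where $a$ is a satisfying $\pm1$ assignment to the variables of $r$. Every constraint has one, by Proposition 10. Two local solutions *conflict* in either of two cases:

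- they give different values to a common variable;
- they belong to the trivial constraints of two linked variables and violate the link.

There is an absolute constant $D_0$ such that, for every $R$, some $D_0$-regular multigraph on $R$ vertices has all nontrivial eigenvalues of its walk matrix in $[-\frac12,\frac12]$ (see [23]). Fix such a graph on the constraints. For $t\ge1$, it has $M=RD_0^{t-1}$ walks $\mathbf r=(r_1,\dots,r_t)$, where parallel edges give different walks.

Define a graph $G_t$. Its vertices are the pairs $(\mathbf r,\mathbf a)$ in which every $(r_j,a_j)$ is a local solution. Two vertices are adjacent if their $j$-th local solutions conflict for some $j$.

The vertex set does not depend on the inputs, and its size lies between $M$ and $2^{300t}M$. Each local solution conflicts with $O(1)$ others, and each constraint is the $j$-th entry of $D_0^{t-1}$ walks. Hence $G_t$ has degree $2^{O(t)}$. Every edge arises from a common variable, a link of Alice, or a link of Bob. So $G_t$ is a union of two edge sets, one known to each party.

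**Proposition 11.** *If $y\in\operatorname{supp}\mu_+$, then $\alpha(G_t)\ge M$. If $y\in\operatorname{supp}\mu_-$, then $\vartheta(G_t)\le3M/(\epsilon_1t)$, where $\epsilon_1>0$ depends only on $\delta$.*

*Proof.* A $\pm1$ solution of $\Sigma$ selects one vertex for each walk, and these vertices are independent. This proves the first claim.

For the second, write a feasible matrix of (1.1) as the Gram matrix of vectors $u_{\mathbf r,\mathbf a}$. Put
$$S(\mathbf r)=\sum_{\mathbf a}u_{\mathbf r,\mathbf a},\qquad\bar S=\mathbb E_{\mathbf r}S(\mathbf r).$$
The vertices belonging to one walk form a clique, so their vectors are orthogonal. The objective therefore equals
$$\frac{\|\sum u_{\mathbf r,\mathbf a}\|^2}{\sum\|u_{\mathbf r,\mathbf a}\|^2}=\frac{M\|\bar S\|^2}{\mathbb E\|S\|^2}.\tag{E.1}$$
We may assume $\bar S\ne0$ and rescale so that $\|\bar S\|=1$. It remains to prove that $\mathbb E\|S\|^2\ge\epsilon_1t/3$.

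*One position.* Fix $j\in[t]$ and define
$$U_{r,a}=\mathbb E\Big[\sum_{\mathbf a:\,a_j=a}u_{\mathbf r,\mathbf a}\ \Big|\ r_j=r\Big],\qquad S_r=\sum_aU_{r,a},\qquad\tau_r=\|S_r-\bar S\|.$$
Conflicting local solutions have orthogonal vectors $U$. For a variable $x$ of $r$, put $V_{x,r}=\sum_aa(x)U_{r,a}$. If $r$ is an equation, the vectors $V_{x,r}$ satisfy it exactly, because every $a$ does.

Suppose that $x$ occurs in both $r$ and $r'$. Split the sums according to the value of $x$, writing $S_r=U^++U^-$ and $S_{r'}=\hat U^++\hat U^-$. Both vectors marked $+$ are orthogonal to both vectors marked $-$. Hence
$$\|V_{x,r}\|=\|S_r\|,\qquad\|V_{x,r}-V_{x,r'}\|=\|S_r-S_{r'}\|\le\tau_r+\tau_{r'}.$$
For a link $x=bx'$, the same argument gives
$$\|V_{x,r(x)}-bV_{x',r(x')}\|\le\tau_{r(x)}+\tau_{r(x')}.$$

The norm of $V_{x,r(x)}$ is within $\tau_{r(x)}$ of $1$. So there is a unit vector $\mathbf x$ within $\tau_{r(x)}$ of it. For every constraint $r$ containing $x$, we then have $\|\mathbf x-V_{x,r}\|\le2\tau_{r(x)}+\tau_r$.

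Since coefficients and occurrences are bounded, these unit vectors have cost $O(\sum_r\tau_r)$. Proposition 10 and $R=O(L)$ imply that
$$\mathbb E_r\tau_r^2\ge\epsilon_1\tag{E.2}$$
for some $\epsilon_1=\Omega(\epsilon_0^2)$.

*All positions.* Work in the $L^2$ space of vector-valued functions of a uniform walk. Put $f_j=\mathbb E[S\mid r_j]-\bar S$. Then $\langle S,f_j\rangle=\|f_j\|^2\ge\epsilon_1$, by (E.2). Each $f_j$ has mean zero, so the eigenvalue bound gives
$$|\langle f_j,f_{j'}\rangle|\le2^{-|j-j'|}\|f_j\|\,\|f_{j'}\|.$$
It follows that $\|\sum_jf_j\|^2\le3\sum_j\|f_j\|^2$. Therefore
$$\sum_j\|f_j\|^2=\Big\langle S,\sum_jf_j\Big\rangle\le\|S\|\Big(3\sum_j\|f_j\|^2\Big)^{1/2}.$$
Thus $\|S\|^2\ge\epsilon_1t/3$, and (E.1) finishes the proof. ∎

## F Query and communication lower bounds

We use two standard facts about quantum algorithms.

- **Polynomial method [21].** If each entry of an oracle is a polynomial of degree at most $t$ in $y$, then the acceptance probability after $Q$ queries has degree at most $2tQ$.
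- **Factorization bound [20; see also 19].** Suppose a protocol on $\mathcal X\times\mathcal Y$ exchanges $Q$ qubits, with or without prior entanglement. Then its matrix of acceptance probabilities has trace norm at most $4^Q\sqrt{|\mathcal X||\mathcal Y|}$.

**Theorem 12.** *There is an absolute constant $c_0$ with the following property. For every $\delta\in(0,1)$ there are $c>0$ and infinitely many $L$ such that, for every integer $t\ge1$, the following holds for some $M$ and some $n\in[L,2^{c_0t}L/c]$. On $n$-vertex graphs of degree at most $2^{c_0t}$, distinguishing*
$$\alpha(G)\ge M\qquad\text{from}\qquad\vartheta(G)\le M/(ct)$$
*with error at most $1/3$ requires at least $L^{1-\delta}/(2t)$ queries to Oracle 1.1. In the two-party setting, it requires at least $L^{1-\delta}/4-2$ qubits of communication.*

*Proof.* Use the graphs $G_t$. Appendix E gives their size, degree and gap, for a small enough $c$. Put $\psi=\tilde\mu_+-\tilde\mu_-$. By Proposition 8, $\|\psi\|_1\le2.02$, and $\psi$ annihilates all polynomials of degree at most $L^{1-\delta}$.

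Suppose $f:\{\pm1\}^L\to[0,1]$ is at least $2/3$ on $\operatorname{supp}\mu_+$ and at most $1/3$ on $\operatorname{supp}\mu_-$. Then
$$\sum_y\psi(y)f(y)\ge\tfrac13-0.02>0.3.\tag{F.1}$$

*Queries.* Restrict to $X_{l1}=X_{l2}=y_l$ and $\iota_l=\omega_l=1$, and sort every adjacency list. The list of a vertex depends on at most one bit of $y$ for each of its $t$ positions. So a $Q$-query algorithm has an acceptance probability $f(y)$ of degree at most $2tQ$. Inequality (F.1) forces $2tQ>L^{1-\delta}$.

*Communication.* We follow the calculation of [19]. Let $\Pi$ be the $4^L\times4^L$ acceptance matrix of a $Q$-qubit protocol. Let $\Psi$ have entries $\psi(y)$, with $y$ given by (D.1). Each $y$ arises from $8^L$ input pairs. Applying (F.1) to the average of $\Pi$ over these pairs gives
$$\langle\Psi,\Pi\rangle>0.3\cdot8^L.$$

Let $O$ be the $4\times4$ all-ones matrix. Let $Y$ be the $4\times4$ matrix with entries $\omega X_\iota$ for a single coordinate. Then $\|O\|=4$ and $\|Y\|=\sqrt8$, and all row and column sums of $Y$ vanish. In the Fourier expansion
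$$\Psi=\sum_{S\subseteq[L]}\hat\psi(S)\,Y^{\otimes S}\otimes O^{\otimes([L]\setminus S)},$$
different terms therefore have orthogonal row spaces and orthogonal column spaces.

We have $|\hat\psi(S)|\le2.02\cdot2^{-L}$, and $\hat\psi(S)=0$ when $|S|\le L^{1-\delta}$. Hence
$$\|\Psi\|\le2.02\cdot2^L\cdot2^{-L^{1-\delta}/2}.$$
The trace norm of $\Pi$ is at most $4^{Q+L}$. Combining these bounds gives $0.3<2.02\cdot4^Q\cdot2^{-L^{1-\delta}/2}$, so $Q\ge L^{1-\delta}/4-2$. ∎

**Corollary 13.** *Fix $\delta\in(0,1)$. For infinitely many $n$, each task below requires $\Omega(n^{1-\delta})$ quantum queries, and $\Omega(n^{1-\delta})$ qubits in the two-party setting.*

1. *Approximate $\vartheta$ within a fixed factor $F>1$ on graphs of degree at most $d$, for a suitable $d=2^{O_\delta(F)}$.*
2. *Approximate $\vartheta$ within a factor $c_\delta\log n$ on graphs of degree at most $n^\delta$, for a suitable $c_\delta>0$.*

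*The implied constants may depend on $\delta$ and $F$.*

*Proof.* An approximation within any factor smaller than $ct$ solves the problem in Theorem 12.

For the first task, take $t=\lfloor F/c\rfloor+1$. Then $n=O(L)$.

For the second, apply Theorem 12 with $\delta/3$ and $t=\lfloor\delta\log_2L/(3c_0)\rfloor$. The degree is at most $L^{\delta/3}$, and $n=O(L^{1+\delta/3})$. Also $t=\Theta(\log n)$. The bounds follow from $(1-\delta/3)/(1+\delta/3)>1-\delta$. ∎

## G Application: memory needed for the Max-Cut SDP

Let $\mathrm{GW}(G)$ be the maximum of $\sum_{uv\in E(G)}(1-\langle\mathbf p_u,\mathbf p_v\rangle)/2$ over unit vectors $\mathbf p_v$.

**Theorem 14.** *There is an absolute constant $d$ such that, for every $\delta\in(0,1)$, the following holds for some $\epsilon>0$ and infinitely many $n$. Approximating $\mathrm{GW}$ within a factor $1+\epsilon$ on $n$-vertex graphs of degree at most $d$ requires $\Omega(n^{1-\delta})$ qubits of communication. A $p$-pass quantum streaming algorithm for this task with $S$ qubits of memory has $pS=\Omega(n^{1-\delta})$.*

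*Proof.* Build a graph from $\Sigma$ as follows.

- For each variable $x$, create two adjacent vertices $x^+$ and $x^-$.
- For each equation $\sum_xc_xx=0$, create a clique with $|c_x|$ new vertices for each $x$. Join these vertices to $x^{-\operatorname{sgn}c_x}$.
- For each link $x=bx'$, join $x^+$ to $(x')^{-b}$.

The graph has $n=\Theta(L)$ vertices and degree bounded by an absolute constant. Bob holds the edges from his links, and Alice holds the rest.

Treat each edge outside the equation cliques as a clique of size two. The graph is then an edge-disjoint union of $O(L)$ cliques $\mathcal Q$, and the objective equals
$$M'-\frac14\sum_{\mathcal Q}\Big\|\sum_{v\in\mathcal Q}\mathbf p_v\Big\|^2,\qquad M'=\frac14\sum_{\mathcal Q}|\mathcal Q|^2=\Theta(L).$$
The number $M'$ does not depend on the inputs. A $\pm1$ solution of $\Sigma$ gives a cut in which every clique sum vanishes. So $\mathrm{GW}=M'$ when $y\in\operatorname{supp}\mu_+$.

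Conversely, given unit vectors $\mathbf p_v$, put $\mathbf x=\mathbf p_{x^+}$. A clique vertex created for $x$ has a vector that differs from $\operatorname{sgn}(c_x)\mathbf x$ by at most the sum of the norms of two edge sums. The cost of this assignment is therefore $O(\sum_{\mathcal Q}\|\sum_{v\in\mathcal Q}\mathbf p_v\|)$. If $y\in\operatorname{supp}\mu_-$, Proposition 10 and Cauchy–Schwarz give
$$\mathrm{GW}\le(1-\Omega(\epsilon_0^2))M'.$$

For small enough $\epsilon$, an approximation distinguishes the two supports. The communication argument of Theorem 12 applies unchanged. Finally, the parties can simulate $p$ passes by exchanging $O(pS)$ qubits. ∎

## References

[1] F. Brandão, A. Kalev, T. Li, C. Y.-Y. Lin, K. Svore, X. Wu. Quantum SDP solvers: Large speed-ups, optimality, and applications to quantum learning. arXiv:1710.02581.

[2] J. van Apeldoorn, A. Gilyén. Improvements in quantum SDP-solving with applications. arXiv:1804.05058.

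[3] J. van Apeldoorn, A. Gilyén, S. Gribling, R. de Wolf. Quantum SDP-solvers: Better upper and lower bounds. arXiv:1705.01843.

[4] F. Brandão, A. Dalzell, A. Gilyén, F. Vasconcelos. Solving sparse SDPs in sublinear time: A classical algorithm inspired by the quantum OR lemma. arXiv:2609.40302.

[5] F. Brandão, R. Kueng, D. Stilck França. Faster quantum and classical SDP approximations for quadratic binary optimization. arXiv:1909.04613.

[6] S. Apers, R. de Wolf. Quantum speedup for graph sparsification, cut approximation and Laplacian solving. arXiv:1911.07306.

[7] L. Lovász. On the Shannon capacity of a graph. IEEE Trans. Inf. Theory, 1979.

[8] A. Ambainis, A. Childs, Y.-K. Liu. Quantum property testing for bounded-degree graphs. arXiv:1012.3174.

[9] C. Kayal, S. Sen, D. Szabó. Near-optimal quantum query lower bounds on bipartiteness and expansion testing in the bounded-degree graph model. arXiv:2610.01752.

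[10] A. Bogdanov, K. Obata, L. Trevisan. A lower bound for testing 3-colorability in bounded-degree graphs. FOCS 2002.

[11] Y. Fei. Unbounded-width CSPs are untestable in a sublinear number of queries. arXiv:2510.27012.

[12] S. Apers, F. Magniez, S. Sen, D. Szabó. Quantum property testing in sparse directed graphs. 2024.

[13] Y. Fei, D. Minzer, S. Wang. Near-optimal space lower bounds for streaming CSPs. arXiv:2604.01400.

[14] M. Bun, J. Thaler. A nearly optimal lower bound on the approximate degree of AC⁰. arXiv:1703.05784.

[15] A. Bogdanov, Y. Ishai, E. Viola, C. Williamson. Bounded indistinguishability and the complexity of recovering secrets. CRYPTO 2016.

[16] A. Anshu, S. Ben-David, S. Kundu. On query-to-communication lifting for adversary bounds. CCC 2021.

[17] U. Feige, S. Goldwasser, L. Lovász, S. Safra, M. Szegedy. Interactive proofs and the hardness of approximating cliques. J. ACM, 1996.

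[18] N. Alon, U. Feige, A. Wigderson, D. Zuckerman. Derandomized graph products. Computational Complexity, 1995.

[19] A. Sherstov. The pattern matrix method. SIAM J. Comput., 2011.

[20] N. Linial, A. Shraibman. Lower bounds in communication complexity based on factorization norms. Random Structures & Algorithms, 2009.

[21] R. Beals, H. Buhrman, R. Cleve, M. Mosca, R. de Wolf. Quantum lower bounds by polynomials. J. ACM, 2001.

[22] A. Lubotzky, R. Phillips, P. Sarnak. Ramanujan graphs. Combinatorica, 1988.

[23] S. Hoory, N. Linial, A. Wigderson. Expander graphs and their applications. Bull. AMS, 2006.

[24] M. Goemans, D. Williamson. Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. J. ACM, 1995.

[25] Y. Yoshida. Optimal constant-time approximation algorithms and (unconditional) inapproximability results for every bounded-degree CSP. STOC 2011.
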